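# Isoperimetry Determines the Sample Complexity of Localized Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are made of parts, one hopes that $n$ examples with $|P|$ parts each are worth $n|P|$ examples. We determine when this is true, and what is lost when it is not. Suppose that the labels follow a local logistic model with $d$ features, that the inputs carry some Gaussian noise, and that the output parts overlap according to a vertex-transitive graph of bounded degree. Up to logarithmic factors, the minimax excess risk, in the worst case over bounded losses by parts, is
$$\min_{0<|S|\le |P|/2}\ \frac{d+|\partial S|}{n\sqrt{|P|\,|S|}},$$
where $\partial S$ is the edge boundary of a set $S$ of parts. Logistic regression followed by decoding attains this rate, with no margin condition on the structured output. The ideal rate $d/(n|P|)$ therefore holds exactly when the graph has a balanced cut with at most about $d$ edges. It always holds for sequences. It fails polynomially for large images and volumes, even when all input parts are independent.

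## 1 Introduction

A common way to predict a sequence or a segmentation is to fit a local model on all the patches of the training set, and then to solve a global optimization problem that reconciles the local predictions. Ciliberto, Bach and Rudi [1] gave a general theory of this approach. They identified two locality assumptions under which the number of examples $n$ is replaced by the number of patches $N=n|P|$ in the learning rate. Their analysis rests on a comparison inequality, extending [2], which bounds the excess risk by the first power of the estimation error. It gives the rate $N^{-1/4}$ for kernel models and $\sqrt{d/N}$ for models with $d$ features. Generalization bounds that exploit the factor graph or weak dependence between parts appear in [3, 4, 5], and lower bounds for the Hamming loss in [6].

For a single part, such a comparison is pessimistic. If the score has a bounded density, a small estimation error changes few decisions, and those decisions matter little. The excess risk is then quadratic in the error [7]. This argument has been extended to structured prediction [8] and to contextual linear optimization [9], under a margin condition on the gap between the best output and its competitors. That gap shrinks as parts are added, so these results do not identify the dependence on $|P|$. The smoothness of a maximum perturbed by Gaussian noise [10] gives a rate of order $d\sqrt{|P|}/N$, which ignores how the parts are arranged.

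In this paper we find the optimal dependence on $n$, on $d$ and on the arrangement of the parts. We prove 1) an upper bound for every graph of bounded degree, in terms of how cheaply it can be cut into pieces, and 2) a lower bound for all estimators, in terms of its isoperimetry. The two match up to logarithms on every vertex-transitive graph. Small separators, long known to make decoding cheap, thus also govern the amount of data needed. The effect is opposite to the one in the recovery of a planted labeling, where expansion helps [11].

## 2 Learning with Overlapping Parts

The parts are indexed by the vertex set $P$ of a connected graph $G$, with $|P|\ge2$ and degrees at most $K$. We use one constant $K\ge2$ in all the assumptions. An input is a family $x=(x_p)_{p\in P}$ of feature vectors $x_p\in\mathbb R^d$. A label $y$ gives each vertex a class $y(p)\in\{0,\dots,k\}$. An output $z$ gives each vertex a value $z(p)$ in a finite set of any size. The parts $y_p$ and $z_p$ are the restrictions of $y$ and $z$ to $p$ and its neighbors, so adjacent parts overlap. Wider windows are obtained by taking a power of $G$.

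Our first two assumptions are stronger, parametric forms of those in [1].

**Assumption 1 (Between-locality).** *Given $x$, the classes $y(p)$ are independent, and $y(p)$ has the multinomial logistic law with logits $(0,W^*x_p)$. The matrix $W^*\in\mathbb R^{k\times d}$ is unknown and $\|W^*\|\le K$.*

**Assumption 2 (Within-locality).** *The input is a sum $x=s+\eta$ of a signal $s$ and an independent noise $\eta$. Each $s_p$ and $\eta_p$ has sub-Gaussian norm at most $K$, and $\mathbb E\,x_px_p^\top\succeq I/K$. The set $P$ splits into at most $K$ groups, inside each of which the pairs $(s_p,\eta_p)$ are independent.*

The groups allow for a bounded range of dependence, as with overlapping input patches. The third assumption plays the role of the bounded density in classification.

**Assumption 3 (Smoothed inputs).** *The noise $\eta$ is a centered Gaussian vector, and the covariance matrix of $(W^*\eta_p)_{p\in P}$ is at least $I/K$.*

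For example, independent parts $x_p\sim\mathcal N(0,I_d)$ satisfy Assumptions 2 and 3 when $W^*W^{*\top}\succeq I/K$. We assume nothing about the uniqueness or stability of the optimal output.

**Contributions.** Let $\partial S$ be the set of edges with exactly one endpoint in $S\subseteq P$, and define
$$\mathsf d_G=\min_{0<|S|\le|P|/2}\ \big(d+|\partial S|\big)\sqrt{\frac{|P|}{|S|}}.\tag{1}$$
Our main result says that $\mathsf d_G$ takes the place of the number of parameters. Its formal version is Theorem 6.

**Theorem 1 (Informal – Minimax Rates & Isoperimetry).** *Let $G$ be vertex-transitive. Under Assumptions 1–3, the minimax excess risk, in the worst case over bounded losses by parts, is $\mathsf d_G/(n|P|)$ up to logarithmic factors.*

**Example 1 (Sequences, Images and Volumes).** On the torus $(\mathbb Z/L\mathbb Z)^D$, the smallest boundary of a set of size $m\le|P|/2$ has order $m^{1-1/D}$. On an expander it has order $m$. Minimizing over $m$ in (1) gives the following orders.

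| Graph | $\mathsf d_G$ |
|---|---|
| Cycle (sequences) | $d$ |
| Torus, $D=2$ (images) | $d+\sqrt{\lvert P\rvert}$ |
| Torus, $D=3$ (volumes) | $d+d^{1/4}\sqrt{\lvert P\rvert}$ |
| Torus, $D\ge2$ | $d+d^{\frac{D-2}{2(D-1)}}\sqrt{\lvert P\rvert}$ |
| Expander | $d+\sqrt{d\lvert P\rvert}$ |

For a fixed local model, a sequence is worth about $\lvert P\rvert$ unstructured examples, and an image only about $\sqrt{\lvert P\rvert}$. For one example on an expander, the slow rate $\sqrt{d/N}$ is optimal.

**Where the formula comes from.** The same estimation error is made at every part. If the decoder hesitates between outputs that differ almost everywhere, a tiny error can switch the whole prediction. Input noise works against such ties. It shifts the relative value of two outputs on a set $S$ by about $\sqrt{|S|}$, while changing the output on $S$ alone costs at most about $|\partial S|$. Sets with small boundary therefore make their own decisions.

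This comparison is the Imry–Ma argument of statistical physics [12]. It was made rigorous by Aizenman and Wehr [13], and quantified in [14, 15]. Those works treat a fixed number of field directions on a lattice. Here the error has $d$ random directions, and the graph is general. The term $d$ in (1), and the resulting exponents in Example 1, require different arguments for both bounds.

## 3 Problem Formulation

Following [1], we consider losses by parts,
$$\mathcal L(z,y\,|\,x)=\frac1{|P|}\sum_{p\in P}L_p(z_p,y_p\,|\,x_p),\qquad 0\le L_p\le1.\tag{2}$$
The functions $L_p$ are known to the learner. They may depend on the input, but not on its noise: we require $L_p(\cdot,\cdot\,|\,x_p)=L_p(\cdot,\cdot\,|\,s_p)$ almost surely. Otherwise the loss could cancel the smoothing in Assumption 3. No other condition is placed on them.

The risk of a predictor $f$ is $\mathcal E(f)=\mathbb E\,\mathcal L(f(x),y\,|\,x)$, and $f^*$ minimizes it over all measurable predictors. The learner receives $n\ge1$ independent examples.

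**Example 2 (Window Loss).** The choice $L_p=\mathbf 1[z_p\ne y_p]$ counts the windows that contain a mistake. On sequences it is the loss of Example 2 in [1].

**Example 3 (Binary Segmentation).** With binary labels and outputs, take $L_p$ proportional to
$$\delta\,\mathbf 1[z(p)\ne y(p)]+\sum_{q\sim p}\mathbf 1[z(q)\ne z(p)].\tag{3}$$
This is the Hamming loss with a penalty on the perimeter of the predicted region.

**Conventions.** We write $N=n|P|$ and $\lambda=\log N$. The positive constants $c$ and $C$ depend only on $K$ and $k$, and may change from line to line. We always assume $N\ge C$ and $2\le d\le N/\lambda^3$.

## 4 Algorithm

**Learning.** Let $\widehat W$ be the maximum likelihood estimator of the logistic model, computed from the $N$ pairs $(x_p,y(p))$ in the training set. If it does not exist or is not unique, set $\widehat W=0$.

**Estimator.** For logits $v=(v_p)_{p\in P}$, let $\mathbb E_v$ denote expectation over independent classes with these logits, and put
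$$U(z,v)=-\sum_{p\in P}\mathbb E_v\,L_p(z_p,y_p\,|\,x_p).$$
Writing $Wx=(Wx_p)_{p\in P}$, the estimator is
$$\widehat f(x)\in\operatorname*{argmax}_z\ U(z,\widehat Wx),\tag{4}$$
with any measurable rule for ties. The same formula with $W^*$ gives $f^*$. As in [1], the loss enters only at the decoding stage.

## 5 Generalization Properties and the Geometry of the Parts

**The effect of small cuts.** A partition of $P$ *cuts* the part $p$ if some neighbor of $p$ lies in another cell.

**Theorem 2 (Upper Bound).** *Let $1\le m\le|P|$ and $\kappa\ge1$. Suppose that for every integer $1\le b\le m$ there is a partition of $P$, with cells of size at most $b$, that cuts at most $\kappa|P|/b$ parts. Under Assumptions 1–3, for every loss (2),*
$$\mathbb E\,\mathcal E(\widehat f)-\mathcal E(f^*)\le C\lambda^2\,\frac{d+\lambda+\kappa}{N}\sqrt{\frac{|P|}{m}}.$$

For graphs of treewidth $\mathrm{tw}$ one can take $m=|P|$ and $\kappa=O(\mathrm{tw})$. The rate is then $(d+\mathrm{tw})/N$ up to logarithms. For planar graphs, the separator theorem [16] gives $(d+\sqrt{|P|})/N$.

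**The effect of expansion.** When cuts are expensive, no estimator attains the ideal rate.

**Theorem 3 (Lower Bound).** *Let $\omega\ge0$ be such that*
$$|\partial S|\ge\min\Big\{\omega\sqrt{|S|},\ \frac{\omega^2|S|}{d}\Big\}\qquad\text{whenever }|S|\le|P|/2.\tag{5}$$
*Take binary labels and independent parts $x_p\sim\mathcal N(0,I_d)$. There is a loss (2) such that, for every estimator $\tilde f$, some $W^*$ for which Assumptions 1–3 hold gives*
$$\mathbb E\,\mathcal E(\tilde f)-\mathcal E(f^*)\ge\frac cN\Big(d+\frac{\omega\sqrt{|P|}}{\lambda^{3/2}}\Big).$$

The loss built for this theorem depends on the input, and its output alphabet grows with the problem. For images neither feature is needed. The Hamming loss already forces the term $d/N$, and ordinary segmentation forces the other term.

**Proposition 4 (Binary Segmentation).** *Let $G$ be a torus of dimension $D\ge2$ with $|P|\ge\lambda^4$. Use the loss (3) with $\delta=c\lambda^{-3/2}$. Let the logits be $g_p+\beta$, where the $g_p$ are observed independent standard Gaussians and $\beta\in[-1,1]$ is unknown. For every estimator there is a $\beta$ at which the expected excess risk is at least $c\lambda^{-3/2}/(n\sqrt{|P|})$.*

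**Matching the bounds.** On a vertex-transitive graph, the hypotheses of both theorems are controlled by (1).

**Lemma 5.** *Let $G$ be vertex-transitive.*

*(a) If $0<|S|\le|P|/2$, the hypothesis of Theorem 2 holds with $m=|S|$ and $\kappa=C|\partial S|\log|P|$.*

*(b) If $\mathsf d_G\ge5d$, then (5) holds with $\omega=\mathsf d_G/(4\sqrt{|P|})$.*

**Theorem 6 (Minimax Rates & Isoperimetry).** *Let $G$ be vertex-transitive. Under Assumptions 1–3, for every loss (2),*
$$\mathbb E\,\mathcal E(\widehat f)-\mathcal E(f^*)\le C\log^3N\ \frac{\mathsf d_G}{n|P|}.$$
*Conversely, for binary labels and independent standard Gaussian parts, there is a loss (2) such that every estimator $\tilde f$ satisfies, for some admissible $W^*$,*
$$\mathbb E\,\mathcal E(\tilde f)-\mathcal E(f^*)\ge\frac{c}{\log^{3/2}N}\ \frac{\mathsf d_G}{n|P|}.$$

*Proof.* For the upper bound, apply Theorem 2 and Lemma 5(a) to a minimizer in (1). For the lower bound, apply Theorem 3, with $\omega$ from Lemma 5(b) if $\mathsf d_G\ge5d$ and with $\omega=0$ otherwise. ∎

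By (1), $\mathsf d_G=O(d)$ if and only if some set of size between $c|P|$ and $|P|/2$ has boundary $O(d)$. This is the criterion stated in the abstract.

## 6 Conclusion

Locality lets a learner estimate the local model from $n|P|$ samples. How much of that accuracy survives decoding depends on the isoperimetry of the output parts, through the single quantity $\mathsf d_G$.

Our bounds differ by logarithmic factors, and we have shown that they match only for vertex-transitive graphs. Three further questions remain: 1) the optimal rate for infinite-dimensional kernel models, where regularization adds a bias shared by all parts; 2) the optimal rate in dimension $D\ge3$ when the output alphabet is bounded or the loss does not depend on the input; 3) whether the Gaussian noise in Assumption 3 can be replaced by any smooth noise.

# Appendix

- Appendix A fixes notation and recalls three known facts.
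- Appendix B bounds the excess risk by the effect of a Gaussian perturbation of $W^*$ on a convex function.
- Appendix C controls this effect one scale at a time and proves Theorem 2.
- Appendix D proves Proposition 4 and Theorem 3.
- Appendix E proves Lemma 5.

## A Notation and Auxiliary Results

We write $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. The letter $Z$ denotes a vector or matrix of independent standard Gaussians, independent of everything else. We set $\bar d=d+\lceil\lambda\rceil$, so that $\lambda\bar d/N\to0$ as $N\to\infty$. For $f:P\to\mathbb R$ we write $f(S)=\sum_{p\in S}f(p)$.

**Gram matrices.** Let $x_1,\dots,x_m\in\mathbb R^d$ have sub-Gaussian norm at most $C$, and split into $K$ groups of independent vectors. For fixed $a_j\ge0$ and $t\ge0$, with probability at least $1-Ce^{-t}$,
$$\Big\|\sum_j a_jx_jx_j^\top\Big\|\le C\Big(\sum_ja_j+(d+t)\max_ja_j\Big).\tag{6}$$
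This follows from Bernstein's inequality in each group and a net of the sphere [17, Section 4.6].

**Convex order.** We say that $Y$ *dominates* $X$ if $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for every convex $\phi$. A centered Gaussian vector dominates any centered Gaussian vector with smaller covariance.

A centered vector $\varepsilon\in[-1,1]^k$ is dominated by $CZ$. Indeed, $\phi(\varepsilon)\le\frac1k\sum_i\phi(k\varepsilon_ie_i)$. Each $\varepsilon_i$ is dominated by a random sign, hence by $\sqrt{\pi/2}\,Z_i$. Jensen's inequality then allows us to add the other coordinates of $Z$.

**A small family of cuts.** We use Räcke's theorem [18] in the following form. *For every connected graph on $P$ there is a family $\mathcal S$ of at most $|P|^C$ nonempty sets, each of size at most $|P|/2$, such that every $f:P\to\mathbb R$ with $f(P)=0$ satisfies*
$$\max_{\emptyset\ne S\subsetneq P}\frac{|f(S)|}{|\partial S|}\le C\log|P|\ \max_{S\in\mathcal S}\frac{|f(S)|}{|\partial S|}.\tag{7}$$
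The family consists of the smaller sides of the cuts in Räcke's polynomially many decomposition trees. The maximum on the right bounds the congestion of the demand $f$ in each tree. His theorem then routes $f$ in the graph with congestion $O(\log|P|)$ times larger, and this congestion bounds the left side.

## B Comparison Inequality

Each term of $U(z,v)$ depends on at most $K+1$ of the vectors $v_q$ and has bounded first and second derivatives. Each $v_q$ appears in at most $K+1$ terms. Hence there is $M=M(K,k)$ with
$$|\nabla_{v_q}U|\le M,\qquad\|\nabla_v^2U\|\le M.\tag{8}$$
The same bounds hold if some terms are deleted. Define
$$H(v)=\max_zU(z,v)+M|v|^2,\qquad\Psi(W)=\frac1{|P|}\,\mathbb E\,H(Wx).$$
The function $H$ is convex, and it depends on the input only through $s$. The function $\Psi$ is convex, and it is $C$-Lipschitz within distance $2$ of $W^*$.

We first record a standard linearization of the maximum likelihood estimator, in the form we need.

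**Lemma 7.** *There are an event $\mathcal G$, determined by the training inputs and of probability at least $1-1/N$, and a random matrix $\Delta_1$ with the following properties. Conditionally on any training inputs in $\mathcal G$:*

*(a) $\Delta_1$ is centered, and $2\Delta_1$ is dominated by $\sqrt{t_*}\,Z$, where $t_*=C/N$;*

*(b) with probability at least $1-1/N$, we have $|\Delta_1|\le C\sqrt{\bar d/N}$ and $|\widehat W-W^*-\Delta_1|\le C\sqrt\lambda\,\bar d/N$.*

*Proof.* Index the training parts by $j=1,\dots,N$. Let $\mu(v)\in\mathbb R^k$ list the probabilities of the classes $1,\dots,k$ under the logits $(0,v)$. Let $\varepsilon_j$ be the vector of indicators of these classes at part $j$, minus $\mu(W^*x_j)$. The Hessian $\mathsf A$ at $W^*$ of the average negative log-likelihood is given by
$$\langle\Delta,\mathsf A\Delta\rangle=\frac1N\sum_j\big\langle\Delta x_j,\nabla\mu(W^*x_j)\,\Delta x_j\big\rangle.$$
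Let $\mathcal G$ be the event that
$$\mathsf A\succeq cI,\qquad\Big\|\sum_jx_jx_j^\top\Big\|\le CN,\qquad\max_{|I|=\bar d}\Big\|\sum_{j\in I}x_jx_j^\top\Big\|\le C\lambda\bar d.$$
The last two conditions hold with the required probability by (6) and a union bound over $I$. For the first, take $|\Delta|=1$. Then $\mathbb E|\Delta x_j|^2\ge1/K$ and $\mathbb E|\Delta x_j|^4\le C$. By Cauchy–Schwarz, the event $|W^*x_j|\le R$ carries at least half of this second moment when $R$ is a large constant. On that event $\nabla\mu\succeq cI$, so $\mathbb E\mathsf A\succeq cI$. Bernstein's inequality on a net gives $\|\mathsf A-\mathbb E\mathsf A\|\le C\sqrt{\bar d/N}$ with probability at least $1-N^{-2}$.

Fix inputs in $\mathcal G$ and set $\Delta_1=\mathsf A^{-1}\frac1N\sum_j\varepsilon_jx_j^\top$. Replace the independent vectors $\varepsilon_j$, one at a time, by Gaussians that dominate them. The result is a Gaussian matrix with covariance at most $CI/N$, which proves (a). In particular $|\Delta_1|\le\epsilon/2$ with probability at least $1-1/N$, where $\epsilon=C\sqrt{\bar d/N}$.

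The likelihood equation at $W^*+\Delta$ reads
$$\Delta=\Delta_1-\mathsf A^{-1}\frac1N\sum_jr_j(\Delta)\,x_j^\top,\tag{9}$$
where $r_j(\Delta)$ is the first-order Taylor remainder of $\mu$ at $W^*x_j$. It satisfies $|r_j(\Delta)|\le C\min\{|\Delta x_j|,|\Delta x_j|^2\}$.

Let $|\Delta|\le\epsilon$, and let $I$ index the $\bar d$ largest values of $|\Delta x_j|$. Then $\sum_{j\in I}|\Delta x_j|^2\le C\lambda\bar d\epsilon^2$, so $|\Delta x_j|^2\le C\lambda\epsilon^2$ outside $I$. Therefore
$$\frac1N\sum_j|r_j(\Delta)|^2\le C\lambda\epsilon^2\Big(\frac{\bar d}N+\epsilon^2\Big)\le C\lambda\epsilon^4.$$
The last term of (9) thus has norm at most $C\sqrt\lambda\,\epsilon^2\le\epsilon/2$. When $|\Delta_1|\le\epsilon/2$, Brouwer's theorem gives a solution of (9) with $|\Delta|\le\epsilon$. The negative log-likelihood is strictly convex on $\mathcal G$, so this solution is $\widehat W-W^*$. This proves (b). ∎

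**Proposition 8.** *With $t_*$ as in Lemma 7,*
$$\mathbb E\,\mathcal E(\widehat f)-\mathcal E(f^*)\le\mathbb E\,\Psi(W^*+\sqrt{t_*}Z)-\Psi(W^*)+C\sqrt\lambda\,\bar d/N.$$

*Proof.* Let $\Delta=\widehat W-W^*$. For a test input $x$, put $v=W^*x$ and $\xi=\Delta x$. The function $h=U(\widehat f(x),\cdot)+M|\cdot|^2$ is convex, lies below $H$, and equals $H$ at $v+\xi$. Hence
$$h(v)\ge2h(v+\xi)-h(v+2\xi)\ge2H(v+\xi)-H(v+2\xi).$$
The excess risk at $x$ is $(H(v)-h(v))/|P|$. Averaging over $x$ gives
$$\mathcal E(\widehat f)-\mathcal E(f^*)\le\Psi(W^*)-2\Psi(W^*+\Delta)+\Psi(W^*+2\Delta).$$
On the events of Lemma 7, we can replace $\Delta$ by $\Delta_1$ on the right at a cost of $C\sqrt\lambda\,\bar d/N$. Off these events the excess risk is at most $1$.

The right side with $\Delta_1$ is nonnegative by convexity, so we may take its full conditional expectation given inputs in $\mathcal G$. Jensen's inequality gives $\mathbb E\Psi(W^*+\Delta_1)\ge\Psi(W^*)$, and Lemma 7(a) bounds $\mathbb E\Psi(W^*+2\Delta_1)$. ∎

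## C Learning Rates

By convexity, halving a centered perturbation at least halves its effect. The next lemma shows that the effect is divided by almost four when the perturbation is small compared with the noise already present. The constant does not depend on the dimension.

**Lemma 9.** *Let $h$ be convex with at most quadratic growth. Let $v$ and $\xi$ be independent Gaussian vectors, with $\xi$ centered and $\operatorname{Cov}\xi\preceq\Lambda\operatorname{Cov}v$. Put $\gamma(t)=\mathbb Eh(v+\sqrt t\,\xi)-\mathbb Eh(v)$. Then, for $0<t'\le t$,*
$$0\le\frac{\gamma(t')}{t'}\le\sqrt{1+\Lambda t}\ \frac{\gamma(t)}t.$$

*Proof.* In law, $v=v_0+\Lambda^{-1/2}\xi'$, where $\xi'$ is a copy of $\xi$ and $v_0$ is an independent Gaussian vector. The function $\phi(r)=\mathbb Eh(v_0+r\Lambda^{-1/2}\xi')$ is convex and even, so it is nondecreasing for $r\ge0$. With $r=\sqrt{1+\Lambda t}$ we have $\gamma(t)=\phi(r)-\phi(1)$, and hence
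$$\frac{\gamma(t)}t=\frac\Lambda{r+1}\cdot\frac{\phi(r)-\phi(1)}{r-1}.$$
When $t$ decreases to $t'$, the second factor does not increase. The first is multiplied by at most $(r+1)/2\le r$. ∎

### C.1 Proof of Theorem 2

**Separating the perturbation from the noise.** The vectors $v=W^*x$ and $Zx$ involve the same noise. Write $\eta=\eta^1+\eta^2$, with $\eta^1,\eta^2$ independent copies of $\eta/\sqrt2$. Then $x$ is the midpoint of $\tilde x=s+2\eta^1$ and $s+2\eta^2$. By convexity and symmetry,
$$\mathbb E\,H(v+\sqrt t\,Zx)\le\mathbb E\,H(v+\sqrt t\,Z\tilde x).\tag{10}$$
Given $(s,\eta^1)$, the function $H$ is fixed, and $v$ and $Z\tilde x$ are independent Gaussian vectors. The covariance of $v$ is at least $I/(2K)$. For $B\subseteq P$, the covariance of $(Z\tilde x_p)_{p\in B}$ has norm $\|\sum_{p\in B}\tilde x_p\tilde x_p^\top\|$.

Let $J=\lfloor\log_2m\rfloor$. For each $b=2^j$ with $0\le j<J$, fix a partition as in the hypothesis. By (6), there is an event $\mathcal G'$, determined by $\tilde x$ and of probability at least $1-N^{-2}$, on which
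$$\Big\|\sum_{p\in B}\tilde x_p\tilde x_p^\top\Big\|\le C(|B|+\bar d)$$
for every cell $B$ of these partitions and for $B=P$. Define
$$T(t)=\frac1{t|P|}\,\mathbb E\Big[\mathbf 1_{\mathcal G'}\big(H(v+\sqrt t\,Z\tilde x)-H(v)\big)\Big].$$
By (8), the expectation over $Z$ of the difference inside is at most $C\sum_p(\sqrt t\,|\tilde x_p|+t|\tilde x_p|^2)$. This gives
$$T(t)\le C\big(\sqrt{d/t}+d\big).\tag{11}$$
With Cauchy–Schwarz, it also shows that at $t=t_*$ the complement of $\mathcal G'$ contributes at most $C/N$ per part. By Proposition 8 and (10), it remains to prove
$$T(t_*)\le C\lambda^2(\bar d+\kappa)\sqrt{|P|/m}.\tag{12}$$

**One scale.** Take one of the fixed partitions, or the trivial partition $\{P\}$. Suppose that its cells have size at most $b$ and that it cuts $\pi|P|$ parts. Delete the terms of the cut parts from $U$. This increases $H$ by an amount in $[0,\pi|P|]$, so it changes $T(t)$ by at most $\pi/t$.

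After the deletion, the maximum over $z$ splits over the cells. Thus $H$ becomes a sum of convex functions, one for each cell $B$, each depending only on $(v_p)_{p\in B}$. Apply Lemma 9 to each of them, conditionally on $(s,\eta^1)$, with $\Lambda=C(b+\bar d)$. Restoring the deleted terms, we obtain for $t'\le t$
$$T(t')\le\sqrt{1+C(b+\bar d)t}\ \Big(T(t)+\frac\pi t\Big)+\frac\pi{t'}.\tag{13}$$

**Iterating.** Let $t_j=1/(\lambda(2^j+\bar d))$, so that $t_j/2\le t_{j+1}\le t_j$. The partition with $b=2^j$ has $\pi\le\min\{1,\kappa2^{-j}\}$, and hence $\pi/t_j\le\lambda(\kappa+\bar d)$. Then (13) gives
$$T(t_{j+1})\le\Big(1+\frac C\lambda\Big)T(t_j)+C\lambda(\bar d+\kappa),\qquad 0\le j<J.$$
We have $T(t_0)\le C\sqrt\lambda\,\bar d$ by (11), and $J\le2\lambda$. It follows that $T(t_j)\le C\lambda^2(\bar d+\kappa)$ for all $j\le J$.

**The last step.** If $t_*>t_0$, then (12) follows from (11). Otherwise let $j\le J$ be the largest index with $t_j\ge t_*$. The trivial partition has $\pi=0$, so (13) gives
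$$T(t_*)\le\sqrt{1+C(|P|+\bar d)t_j}\ T(t_j).$$
If $j<J$, then $t_j<2t_*$ and the square root is bounded by a constant. If $j=J$, then $(|P|+\bar d)t_J\le2|P|/m$. In both cases (12) follows. ∎

## D Lower Bounds

### D.1 Reduction to the Bayes risk

In this appendix the labels are $\pm1$ and $x_p=(g_p,u_p)$, where the $g_p$ are independent standard Gaussians. The $u_p$ are independent $\mathcal N(0,I_{d-1})$ vectors, independent of $g$, except in Proposition 4, where $d=2$ and $u_p=1$. We take $W^*=(1,\beta)$. Then
$$v_p=g_p+\langle\beta,u_p\rangle,\qquad\mathbb E[y(p)\,|\,x]=\vartheta(v_p),\qquad\vartheta(v)=\tanh(v/2).$$
For $|\beta|\le1$, Assumptions 1–3 hold with $s_p=(0,u_p)$ and $\eta_p=(g_p,0)$. Our losses depend on the input only through $u$. We allow $|L_p|\le C$, since an affine rescaling to $[0,1]$ changes only the constants.

Let $\Phi(\beta)=-\min_f\mathcal E_\beta(f)$, and let $\mathfrak R$ be the minimax expected excess risk over $|\beta|\le1$.

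**Lemma 10.** *(a) For Gaussian $u_p$ and the Hamming loss $\mathbf 1[z(p)\ne y(p)]$, we have $\mathfrak R\ge cd/N$.*

*(b) For every loss as above and every $\tau\ge N^{-1/2}$,*
$$\mathfrak R\ge c\,\frac{\mathbb E\Phi(\tau Z)-\Phi(0)}{N\tau^2}-\frac{Cd}N-C\,\mathbb P(\tau|Z|>1).$$

*Proof.* A logistic random variable has the law of $\varsigma\varepsilon$, where $\varepsilon$ is standard Gaussian and $\varsigma/2$ is an independent Kolmogorov variable [19]. The variable $\varsigma^{-2}$ has exponential tails. We may therefore generate the training labels as the signs of $v_j+\varsigma_j\varepsilon_j$.

By (6), we have $\sum_j\varsigma_j^{-2}u_ju_j^\top\preceq\sigma^{-2}I$, with $\sigma^2=c/N$, except with probability $N^{-2}$. When this holds, the labels can be simulated from one observation $Y=\beta+\sigma Z$. Indeed, the noise in the vector $(\langle Y,u_j\rangle/\varsigma_j)_j$ has covariance at most $I$, and adding independent Gaussian noise brings it to $I$. At a cost of $CN^{-2}$, we may thus assume that the learner is randomized and sees only $Y$.

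Give $\beta$ the prior $\mathcal N(0,\tau^2I)$. Then $\mathfrak R$ is at least the optimal average excess risk under this prior, minus $CN^{-2}+C\,\mathbb P(\tau|Z|>1)$. The posterior is $\mathcal N(\bar\beta,\varrho^2I)$, where $\varrho^2=(\tau^{-2}+\sigma^{-2})^{-1}$ has order $1/N$. The posterior mean $\bar\beta$ has law $\mathcal N(0,\tau_1^2I)$, where $\tau_1^2=\tau^2-\varrho^2$.

(a) Take $\tau^2=1/N$ and $\epsilon=\sqrt{d/N}$, so that $\mathbb P(\tau|Z|>1)\le e^{-cN}$. Given $Y$ and the test input, $v_p$ is Gaussian with mean $g_p+\langle\bar\beta,u_p\rangle$ and standard deviation $\varrho|u_p|$. With probability at least $1/2$, both $|\langle\bar\beta,u_p\rangle|\le1$ and $\varrho|u_p|\ge c\epsilon$. Given this, the mean lies in $[-\epsilon,\epsilon]$ with probability at least $c\epsilon$, because $g_p$ is independent. Then each of the events $v_p\ge\epsilon$ and $v_p\le-\epsilon$ has posterior probability at least $c$, so either choice of $z(p)$ has excess loss at least $c\epsilon$. The average excess risk is at least $c\epsilon^2$.

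(b) By (8), the Hessian of $\beta\mapsto\mathcal E_\beta(f)$ has norm at most $M$, for every $f$. The posterior risk of any predictor is therefore at least $-\Phi(\bar\beta)-Md\varrho^2$. Moreover $\Phi+M|\cdot|^2$ is convex, so $\phi(r)=\mathbb E[\Phi(rZ)+M|rZ|^2]$ is convex and even. The average excess risk is at least
$$\mathbb E\Phi(\beta)-\mathbb E\Phi(\bar\beta)-Md\varrho^2\ge\phi(\tau)-\phi(\tau_1)-2Md\varrho^2.$$
Finally, convexity gives
$$\phi(\tau)-\phi(\tau_1)\ge\frac{\tau-\tau_1}\tau\big(\phi(\tau)-\phi(0)\big)\ge\frac c{N\tau^2}\big(\phi(\tau)-\phi(0)\big),$$
and $\phi(\tau)-\phi(0)\ge\mathbb E\Phi(\tau Z)-\Phi(0)$. ∎

### D.2 Forcing a global decision

A *coloring* is a map $w(\cdot)$ from $P$ to a finite set of colors. We write $\operatorname{cut}(w)$ for the number of edges whose endpoints have different colors. The next lemma gives a condition under which a constant coloring is optimal. Recall the family $\mathcal S$ from (7).

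**Lemma 11.** *There is a constant $c_0>0$ with the following property. Let $h$ be a function such that $h(m)/m$ is nonincreasing and $h(|S|)\le c_0|\partial S|/\lambda$ for all $S\in\mathcal S$. For each color $w$, let $f_w:P\to\mathbb R$ satisfy $|f_w(S)|\le h(|S|)$ for all $S\in\mathcal S\cup\{P\}$. Then every coloring satisfies*
$$\sum_pf_{w(p)}(p)-\operatorname{cut}(w)\le\max_wf_w(P).$$

*Proof.* The function $\tilde f_w=f_w-f_w(P)/|P|$ has sum zero, and $|\tilde f_w(S)|\le2h(|S|)$ for $S\in\mathcal S$. If $c_0$ is small, (7) gives $|\tilde f_w(S)|\le|\partial S|/2$ for every $S\subseteq P$. Let $S_w$ be the set of vertices of color $w$. Then
$$\sum_wf_w(S_w)\le\sum_w\frac{|S_w|}{|P|}f_w(P)+\frac12\sum_w|\partial S_w|\le\max_wf_w(P)+\operatorname{cut}(w).\qquad∎$$

**Proof of Proposition 4.** Subtract the constant $\delta/2$ from the loss (3). Then
$$U(z,v)=\frac\delta2\sum_pz(p)\vartheta(v_p)-2\operatorname{cut}(z).$$
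For $w=\pm1$, let $f_w(p)=\frac\delta2w\,\vartheta(g_p)$. By Hoeffding's inequality, with probability at least $1-1/|P|$ we have $|f_w(S)|\le C\delta\sqrt{\lambda|S|}$ for all $S\in\mathcal S\cup\{P\}$. On the torus $|\partial S|\ge c\sqrt{|S|}$ for $S\in\mathcal S$, so Lemma 11 applies when $\delta\lambda^{3/2}$ is a small constant. Hence $\Phi(0)\le C\delta/\sqrt{|P|}$.

On the other hand, the constant output $\operatorname{sign}\beta$ gives $\Phi(\beta)\ge c\delta\min\{|\beta|,1\}$. Apply Lemma 10(b) with $\tau$ a large constant multiple of $|P|^{-1/2}$. We obtain
$$\mathfrak R\ge c\delta\sqrt{|P|}/N-C/N-Ce^{-c|P|}.$$
The first term dominates because $|P|\ge\lambda^4$. ∎

### D.3 Proof of Theorem 3

We use $2^{d-1}$ colors, one for each sign pattern of $\beta$. With so many colors, small regions would tend to choose their own. To prevent this, we let the color act only through majority votes on blocks of about $b$ vertices. The color then changes the value of a block by at most $1$, yet it biases each vertex of the block by about $b^{-1/2}$.

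**Parameters.** By Lemma 10(a), we may assume $\omega\sqrt{|P|}\ge\sqrt{C_0}\,\lambda^{3/2}d$, where $C_0$ is a large constant chosen below. Applying (5) to a single vertex gives $\omega^2\le K^2d$. Set
$$b=\lceil C_0\lambda^3d/\omega^2\rceil.$$
Then $c\lambda^3\le b\le|P|$ and $|P|\ge c\lambda^3d$.

Partition $P$ into connected blocks with sizes between $b$ and $(K+1)b$. To do so, root a spanning tree and repeatedly remove a lowest subtree with at least $b$ vertices. Attach the final remainder to an adjacent block.

**The loss.** The output at a vertex $p$ of a block $B$ consists of a color $w(p)\in\{\pm1\}^{d-1}$ and a template $t^p\in\{\pm1\}^B$. Let $\chi_p(w)=\operatorname{sign}\langle w,u_p\rangle$, and define
$$L_p=-\chi_p(w(p))\,t^p(p)\,y(p)+\frac1{|B|}\mathbf 1\Big[\sum_{q\in B}t^p(q)<0\Big]+\sum_{q\sim p}\mathbf 1[w(q)\ne w(p)]+\sum_{q\sim p,\ q\in B}\mathbf 1[t^q\ne t^p].$$

Take $\beta=0$, fix a coloring, and let $a_p=\chi_p(w(p))\vartheta(g_p)$. Consider the contribution of a block $B$ to $U$, leaving aside the third term of the loss. If the templates in $B$ are not all equal, it is at most $\sum_{p\in B}|a_p|-2$, because $B$ is connected. The common template $\operatorname{sign}a$ achieves at least $\sum_{p\in B}|a_p|-1$. So the best contribution is
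$$\max_{t\in\{\pm1\}^B}\Big\{\sum_{p\in B}a_pt(p)-\mathbf 1\Big[\sum_{p\in B}t(p)<0\Big]\Big\}=\sum_{p\in B}|\vartheta(g_p)|-e_B,\qquad 0\le e_B\le1.\tag{14}$$

When $B$ has constant color $w$, write $e_B(w)$ for $e_B$. Given $u$, the variables $\chi_p(w)g_p$ are independent standard Gaussians. Hence, for each $w$, the $e_B(w)$ are independent across blocks, and their means $\bar e_B$ do not depend on $w$. The best output of constant color $w$ has expected value
$$\bar U=\sum_p\mathbb E|\vartheta(g_p)|-\sum_B\bar e_B.$$

**Bounding $\Phi(0)$ from above.** For $p\in B$, let $f_w(p)=(\bar e_B-e_B(w))/|B|$. If $B$ has a constant color, then $-e_B=-\bar e_B+\sum_{p\in B}f_{w(p)}(p)$. Otherwise
$$-e_B\le0\le1-\bar e_B+\sum_{p\in B}f_{w(p)}(p),$$
and $B$ contains an edge counted by $\operatorname{cut}(w)$. The third term of the loss charges $2$ for each such edge. Therefore
$$\max_zU(z,g)\le\sum_p|\vartheta(g_p)|-\sum_B\bar e_B+\max_{w(\cdot)}\Big\{\sum_pf_{w(p)}(p)-\operatorname{cut}(w)\Big\}.\tag{15}$$

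For fixed $w$ and $S$, the quantity $f_w(S)$ is a weighted sum of independent centered variables in $[-1,1]$. The weights $|S\cap B|/|B|$ lie in $[0,1]$ and sum to at most $|S|/b$. By Hoeffding's inequality and a union bound, with probability at least $1-1/|P|$,
$$|f_w(S)|\le h(|S|),\qquad h(m)=\min\Big\{\frac mb,\ C\sqrt{\frac{\lambda dm}b}\Big\},$$
for all colors $w$ and all $S\in\mathcal S\cup\{P\}$. The choice of $b$ and (5) give, for $S\in\mathcal S$,
$$h(|S|)\le\frac C{\sqrt{C_0}\,\lambda}\min\Big\{\frac{\omega^2|S|}d,\ \omega\sqrt{|S|}\Big\}\le\frac{c_0|\partial S|}\lambda,$$
once $C_0$ is large. On this event, Lemma 11 bounds the last term of (15) by $\max_wf_w(P)$. Off the event, that term exceeds $\max_wf_w(P)$ by at most $2|P|$. Since $\mathbb E\max_wf_w(P)\le C\sqrt{d|P|/b}$, we conclude that
$$\Phi(0)\le\frac{\bar U}{|P|}+C\sqrt{\frac d{b|P|}}.\tag{16}$$

**The bias of a block.** Fix a constant color $w$, and let $t$ be the maximizer in (14). We claim that for $p\in B$,
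$$\delta_B:=\mathbb E\big[t(p)\,\vartheta'(g_p)\,\big|\,u\big]\ge c/\sqrt b.\tag{17}$$
Since $\vartheta'$ is even, the variable inside is a function of the independent Gaussians $\chi_q(w)g_q$, $q\in B$. So $\delta_B$ does not depend on $u$, on $w$, or on $p\in B$.

Let $\Sigma=\sum_{p\in B}\operatorname{sign}a_p$. The template $t$ equals $\operatorname{sign}a$, with one exception. If $\Sigma<0$, and flipping the $\lceil|\Sigma|/2\rceil$ negative coordinates of smallest modulus costs less than $1$, then these coordinates are flipped to $+1$. As $\operatorname{sign}(a_p)\vartheta'(g_p)$ is centered,
$$|B|\,\delta_B=2\,\mathbb E\sum_{p\text{ flipped}}\vartheta'(g_p).$$
The block is large, so $-\sqrt{|B|}/3\le\Sigma\le-\sqrt{|B|}/4$ with probability at least $c$. Condition on such signs. At least $|B|/2$ coordinates are negative, and each independently has $|g_p|\le|B|^{-1/2}$ with probability at least $0.7\,|B|^{-1/2}$. With probability at least $1/2$, at least $\sqrt{|B|}/4$ of them do.

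Flipping one of these costs $2|a_p|\le|g_p|\le|B|^{-1/2}$. The number of flips required is between $\sqrt{|B|}/8$ and $\sqrt{|B|}/4$, so their total cost is at most $1/4$, and they are made. At each of them $\vartheta'(g_p)\ge c$. This proves (17).

**Bounding $\Phi(\beta)$ from below.** Let $w=\operatorname{sign}\beta$, taken coordinatewise. Consider the predictor that outputs the constant color $w$ together with the templates that are optimal at $\beta=0$. We have
$$\mathbb E\big[\chi_p(w)\langle\beta,u_p\rangle\big]=\sqrt{\frac2\pi}\,\frac{\|\beta\|_1}{\sqrt{d-1}}.$$
Expanding $\vartheta(g_p+\langle\beta,u_p\rangle)$ to first order and using (17), we obtain
$$\Phi(\beta)\ge\frac{\bar U}{|P|}+\frac{c\,\|\beta\|_1}{\sqrt{bd}}-C|\beta|^2.\tag{18}$$

**Combining the bounds.** By (16) and (18),
$$\mathbb E\Phi(\tau Z)-\Phi(0)\ge\sqrt{d/b}\,\big(c\tau-C|P|^{-1/2}\big)-Cd\tau^2.$$
Take $\tau$ to be a large constant multiple of $|P|^{-1/2}$. Since $|P|\ge c\lambda^3d$, we have $\mathbb P(\tau|Z|>1)\le e^{-c|P|}\le1/N$. Lemma 10(b) gives
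$$\mathfrak R\ge\frac cN\sqrt{\frac{d|P|}b}-\frac{Cd}N\ge\frac{c\,\omega\sqrt{|P|}}{\lambda^{3/2}N}-\frac{Cd}N.$$
If the first term is at least twice the second, this proves the theorem. Otherwise $\omega\sqrt{|P|}\,\lambda^{-3/2}\le Cd$, and the theorem follows from Lemma 10(a). ∎

## E Vertex-Transitive Graphs

This appendix proves Lemma 5. Let $\alpha$ be a uniformly random automorphism of $G$. By transitivity, $\mathbb P(p\in\alpha S)=|S|/|P|$ for every vertex $p$ and every set $S$.

**Proof of (a).** Let $m=|S|$ and $1\le b\le m$. If $b<32|\partial S|$, the partition into single vertices suffices. Assume otherwise, and put $\epsilon=b/(32m)$. Then $|\partial S|/m\le\epsilon\le1/32$. Define
$$\rho(p,q)=\mathbb P\big(q\notin\alpha S\ \big|\ p\in\alpha S\big).$$
This is a fixed multiple of the probability that $\alpha S$ separates $p$ from $q$. It is therefore a pseudometric, and it is invariant under automorphisms. For every $p$,
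$$\sum_{q\in P}\big(1-\rho(p,q)\big)=m,\qquad\sum_{q\sim p}\rho(p,q)=\frac{|\partial S|}m.\tag{19}$$

We first show that $\rho$-balls of radius $\epsilon$ have at most $b$ vertices. Fix $p$. By the first identity in (19), the ball of radius $3/4$ around $p$ has at most $4m$ vertices. Since $m\le|P|/2$, the same identity gives a vertex $q$ with $\rho(p,q)\ge1/2$. By the second identity, $\rho(p,\cdot)$ changes by at most $\epsilon$ along each edge.

A path from $p$ to $q$ thus contains, for each integer $0\le i\le1/(8\epsilon)$, a vertex $q_i$ with $4i\epsilon\le\rho(p,q_i)\le(4i+1)\epsilon$. The balls of radius $\epsilon$ around the $q_i$ are disjoint, have equal size, and lie within distance $3/4$ of $p$. Each has at most $32\epsilon m=b$ vertices.

We now use the random partition of [20]. Choose a uniformly random order of the vertices and an independent radius $r$, uniform in $[0,\epsilon]$. Assign each vertex to the first center, in this order, that lies within distance $r$ of it. Every cell has size at most $b$.

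Fix an edge $pq$ and rank the centers by their distance to $\{p,q\}$. The edge is cut only if the first center to capture one of its endpoints misses the other. For the center of rank $i$, this requires that $r$ lie in an interval of length at most $\rho(p,q)$, and that this center precede all those of smaller rank. The edge is therefore cut with probability at most
$$\sum_{i=1}^{|P|}\frac{\rho(p,q)}{i\epsilon}\le\frac{\rho(p,q)}\epsilon\big(1+\log|P|\big).$$
By (19), the expected number of cut edges is at most $16(1+\log|P|)\,|\partial S|\,|P|/b$. Some partition achieves this bound, and each cut edge cuts at most two parts. ∎

**Proof of (b).** Let $\omega_1=\mathsf d_G/\sqrt{|P|}$ and $m_*=4d^2/\omega_1^2$. The hypothesis $\mathsf d_G\ge5d$ gives $3m_*\le|P|/2$. By (1), every set with $|S|\le|P|/2$ satisfies $|\partial S|\ge\omega_1\sqrt{|S|}-d$. Hence
$$|\partial S|\ge\tfrac12\,\omega_1\sqrt{|S|}\ge d\qquad\text{when }m_*\le|S|\le|P|/2.\tag{20}$$

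Now let $0<|S|<m_*$ and $j=\lceil2m_*/|S|\rceil$, so that $j|S|\le3m_*\le|P|/2$. On average, at least half of $\alpha S$ lies outside any given set of size at most $|P|/2$. We can therefore choose $j$ images of $S$, one after another, whose union $S'$ satisfies $m_*\le|S'|\le|P|/2$. By (20), $d\le|\partial S'|\le j|\partial S|$, and so
$$|\partial S|\ge\frac{d\,|S|}{3m_*}=\frac{\omega_1^2|S|}{12\,d}.$$
Together with (20), this proves (5) with $\omega=\omega_1/4$. ∎
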